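# Tight Bounds on Rank Reversals of Heat Kernel PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an undirected graph and a seed node, local clustering with heat kernel PageRank (HKPR) ranks the nodes by degree-normalized HKPR. The ranking depends on a heat constant $t$ that the user must choose. We ask how many times two nodes can exchange places as $t$ runs over $(0,\infty)$. We count only exchanges that must appear in every approximation with relative error $\epsilon$ above a threshold $\delta$, which is the guarantee of the TEA and TEA+ algorithms of Yang et al.

We show that the worst-case number is
$$\Theta\Big(\log^{3/2}\tfrac1{\epsilon\delta}\cdot\log^{1/2}\tfrac1\epsilon\Big),$$
with an upper bound that holds however large the graph is. For personalized PageRank (PPR), the answer is $\Theta(\log\frac1{\epsilon\delta}\cdot\log\frac1\epsilon)$. With $\epsilon=1/2$ and $\delta=1/n$, two nodes of an $n$-node graph can therefore exchange places $\Theta(\log^{3/2}n)$ times under HKPR, and $\Theta(\log n)$ times under PPR. Under absolute error the two measures have the same answer, and on directed graphs no polylogarithmic bound holds for HKPR. When $\delta$ is polynomially smaller than $\epsilon$, we also determine how often the best node of a candidate list, and the ranking as a whole, can change.

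## 1 Introduction

Local clustering looks for a well-separated set of nodes near a seed $s$. The usual method scores the nodes by a diffusion from $s$, sorts them by score divided by degree, and returns the best prefix of that order. The two standard diffusions are PPR [1] and HKPR [4, 5, 10, 16]. Each has one parameter, the expected length $t$ of the underlying random walk.

Consider an analyst who explores the accounts around a seed in a social network and has a slider for $t$. At one setting, account $u$ is clearly ahead of account $v$. At a larger setting $v$ is clearly ahead, and at a still larger one $u$ is ahead again. *How long can this go on?*

**Motivation.** Yang et al. [16] argue that a ranking calls for relative accuracy. They introduce $(d,\epsilon_r,\delta)$-approximation to express this, and their algorithms TEA and TEA+ achieve it for any given $t$. Their experiments also show that the output depends strongly on $t$.

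Their criterion lets us separate two kinds of change in the ranking. Some changes could be caused by approximation error. Others appear in every successful run of the algorithm, and we call these *reversals*. To our knowledge, the number of reversals has not been studied.

Yang et al. also stress that HKPR differs from PPR because its stopping rule has memory. Counting reversals shows how much this memory affects the ranking.

**Table 1: Worst-case number of reversals.** Here $\epsilon$ is the relative error $\epsilon_r$ of [16], $L=\ln\frac1{\epsilon\delta}$ and $\ell=\ln\frac1\epsilon$. The lower bounds assume that $L$ exceeds an absolute constant. Those in the last two rows also assume $\delta\le\epsilon^{600}$.

| What is tracked | HKPR | PPR |
|---|---|---|
| A fixed pair of nodes | $\Theta(L^{3/2}\sqrt\ell)$ | $\Theta(L\ell)$ |
| The best node of a fixed list | $\Theta(L^{3/2}/\sqrt\epsilon)$ | $\Theta(L/\sqrt\epsilon)$ |
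| The whole ranking | $\Theta(L^2/\epsilon)$ | $\Theta(L^2/\epsilon)$ |

**Our contributions.** First, we determine the number of HKPR reversals of a pair up to a constant factor, jointly in $\epsilon$ and $\delta$. The upper bound needs no assumption on size, degrees or expansion. The lower bound uses simple unweighted graphs.

Second, we do the same for PPR. The two answers differ by a factor of $\sqrt{L/\ell}$. Setting $\delta=1$ gives the absolute-error guarantee of HK-Relax [10], and then both answers are $\Theta(\log^2\frac1\epsilon)$. The separation thus depends on measuring relative error.

Third, we settle the two variants that involve many nodes (see Table 1). The separation persists for the best node of a list and disappears for the whole ranking.

**Paper Organization.** Section 2 fixes notation, and Section 3 defines reversals. Sections 4 and 5 give the upper and lower bounds. Section 6 discusses related work, and Section 7 concludes. The lemmas and theorems are proved in Appendix A.

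## 2 Preliminaries

### 2.1 Basic Terminology

Let $G=(V,E)$ be a connected, undirected, unweighted graph with $n\ge2$ nodes and seed $s$. Let $d(v)$ be the degree of $v$, and let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices. Put $\mathbf P=\mathbf D^{-1}\mathbf A$ and $\mathcal L=\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. The matrix $\mathcal L$ is positive semidefinite, and its off-diagonal entries are nonpositive.

Throughout, $0<\epsilon\le1/2$ and $0<\delta\le1$. We write
$$\gamma=\epsilon\delta,\qquad L=\ln(1/\gamma),\qquad \ell=\ln(1/\epsilon),$$
so that $\ln2\le\ell\le L$. All implied constants are absolute. Norms are Euclidean, $|\mathbf y|$ is the entrywise absolute value, and $\mathrm i=\sqrt{-1}$.

### 2.2 Heat Kernel and PageRank Rankings

The normalized HKPR and PPR vectors with expected walk length $t$ are
$$\mathbf h_t[v]=\frac1{d(v)}\sum_{k\ge0}\frac{e^{-t}t^k}{k!}\mathbf P^k[s,v],\qquad \mathbf q_t[v]=\frac1{d(v)}\sum_{k\ge0}\frac{t^k}{(1+t)^{k+1}}\mathbf P^k[s,v].$$
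The PPR walk stops with probability $1/(1+t)$ at each step. Let $\mathbf x=\mathbf D^{-1/2}\mathbf e_s$, and let $\xi$ be an exponential random variable with mean 1. Then
$$\mathbf h_t=\mathbf D^{-1/2}e^{-t\mathcal L}\mathbf x,\qquad \mathbf q_t=\mathbb E\,\mathbf h_{t\xi}=\mathbf D^{-1/2}(\mathbf I+t\mathcal L)^{-1}\mathbf x.\tag{1}$$

Let $\mathbf z$ be either normalized vector. An estimate is *$(d,\epsilon,\delta)$-approximate* [16] if its normalized version $\widehat{\mathbf z}$ satisfies $|\widehat{\mathbf z}[v]-\mathbf z[v]|\le\epsilon\max\{\mathbf z[v],\delta\}$ for every $v$.

## 3 Solution Overview

**Definition 1 (Lead).** Node $u$ *leads* node $v$ in $\mathbf z$ if every $(d,\epsilon,\delta)$-approximation ranks $u$ strictly above $v$. Equivalently,
$$\mathbf z[u]-\epsilon\max\{\mathbf z[u],\delta\}>\mathbf z[v]+\epsilon\max\{\mathbf z[v],\delta\}.$$

If $u$ leads $v$, then
$$\mathbf z[u]-\mathbf z[v]>\max\{\epsilon(\mathbf z[u]+\mathbf z[v]),\,2\gamma\},\qquad\text{and hence}\quad \ln\frac{\mathbf z[u]}{\mathbf z[v]}>2\epsilon.\tag{2}$$
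Conversely, $u$ leads $v$ whenever
$$\mathbf z[u]-\mathbf z[v]-\epsilon(\mathbf z[u]+\mathbf z[v])>2\gamma.\tag{3}$$

**Definition 2 (Chains of reversals).** Fix one of the two diffusions. A *chain* of length $N$ consists of times $0<t_0<\dots<t_N$ and nodes $u_j,v_j$ for $1\le j\le N$, such that $v_j$ leads $u_j$ at $t_{j-1}$ and $u_j$ leads $v_j$ at $t_j$.

- It is a *top chain* if there is a set $U$ containing all these nodes such that $v_j$ leads every other node of $U$ at $t_{j-1}$, and $u_j$ does so at $t_j$. In that case $v_{j+1}=u_j$.
- It is a *pair chain* if it is a top chain with $|U|=2$.

The rows of Table 1 give the maximum lengths of pair chains, top chains and arbitrary chains.

Simple arguments do not give the right bound for a pair. The difference $\mathbf h_t[u]-\mathbf h_t[v]$ is a combination of at most $n$ real exponentials, so it changes sign at most $n-1$ times. It is also bounded and analytic for $\operatorname{Re}t>0$, which with Lemma 1 below gives $O(L^2)$ reversals. That argument ignores the relative gap in (2). To use the gap, we must compare the difference at complex $t$ with the *sum* of the two scores at real $t$. Any such argument needs $G$ to be undirected.

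**Example 1.** Take a directed cycle on $n\le1/\gamma$ nodes, with $n$ divisible by 4 and all degrees taken to be 1. Let $t\le n^2/400$ be a positive multiple of $n/2$. The node $t$ steps from $s$ has HKPR at least $e^{-t}t^t/t!\ge6/n$.

Now consider the opposite node. Each walk length that ends there is no more likely than any of the $n/4$ adjacent lengths on the side of $t$. These blocks of lengths are disjoint and lie at distance at least $n/4$ from $t$. By Chebyshev's inequality, the opposite node has HKPR at most $(4/n)(16t/n^2)\le0.16/n$. By (3), $s$ and its antipode alternate in the lead $\Omega(n)$ times, which can be exponential in $L$. $\square$

## 4 The Upper Bounds

### 4.1 The Relevant Heat Constants

Only $O(L)$ scales of $t$ matter, even if the graph mixes very slowly.

**Lemma 1.** In any HKPR or PPR chain, $t_1,\dots,t_N\in[\gamma,\gamma^{-3}]$.

### 4.2 Complex Heat Constants

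The next two lemmas provide the comparison called for in Section 3.

**Lemma 2.** Let $\mathbf y$ be a real vector with $\|\mathbf y\|\le1$. For $t>0$ and $|\theta|<\pi/2$,
$$\big|\mathbf y^\top e^{-te^{\mathrm i\theta}\mathcal L}\mathbf x\big|\le\big(|\mathbf y|^\top e^{-t\mathcal L}\mathbf x\big)^{\cos\theta}.$$

**Lemma 3.** Let $\mathbf y\ge0$ be nonzero with $\|\mathbf y\|\le1$, and put $H(\sigma)=\ln(\mathbf y^\top e^{-e^\sigma\mathcal L}\mathbf x)$. Let $\Lambda=e^3L$. If $H(\sigma_0)\ge-L$, then on $[\sigma_0-3,\sigma_0+3]$,
$$-\Lambda\le H\le0,\qquad |H'|\le\Lambda,\qquad H''\ge-\Lambda.$$

### 4.3 Analysis

**Basic Idea.** We use the variable $\sigma=\ln t$ and count zeros of the difference of the two scores in discs of radius $r$. A unit interval needs $O(1/r)$ discs. Each disc contributes $O(\ell)$ zeros because of the relative gap, and further zeros because the logarithm of the sum bends. One disc may contain a sharp bend, but Lemma 3 limits the total contribution of bending to $O(rL)$. The choice $r=\sqrt{\ell/L}$ gives $O(\sqrt{L\ell})$ reversals per scale.

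**Theorem 1.** For HKPR, every pair chain has length $O(L^{3/2}\sqrt\ell)$, every top chain has length $O(L^{3/2}/\sqrt\epsilon)$, and every chain has length $O(L^2/\epsilon)$. A pair chain confined to $[t',t'']$ has length $O\big((1+\ln(t''/t'))\sqrt{L\ell}\big)$.

For PPR, $t\,\mathbf q_t[v]$ is increasing in $t$. A score that rises steeply at one scale cannot fall steeply and repeat the rise at the next. This gives smaller bounds.

**Theorem 2.** For PPR, every pair chain has length $O(L\ell)$, every top chain has length $O(L/\sqrt\epsilon)$, and every chain has length $O(L^2/\epsilon)$.

## 5 The Lower Bounds

### 5.1 From Designs to Graphs

**Basic Idea.** The seed feeds several hypercubes, each slowed to its own time scale by replacing its nodes with cliques. Distinguished nodes, called *probes*, read weighted averages from the cubes. A large clique absorbs the remaining flow, so the probes barely affect what they read.

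**Details.** Let $B\ge3$ be an integer. A *design* consists of:

- integers $k\ge0$ and $a\ge3$ with $2^k\le B$ and $a\le B$;
- at most $B$ probes;
- at most $B$ *gadgets*. Gadget $i$ has a scale $T_i\in[1,B]$ and a weight $w_{i,u}:\{0,1\}^k\to[0,1]$ for each probe $u$. At most two of its weights are not identically zero.

Let $p(\tau)=(1-e^{-2\tau})/2$. Let $X(\tau)\in\{0,1\}^k$ have independent coordinates, each equal to 1 with probability $p(\tau)$. The HKPR and PPR *profiles* of probe $u$ are
$$f_u(t)=\sum_i e^{-at/T_i}\,\mathbb E\,w_{i,u}\big(X(t/T_i)\big),\qquad \bar f_u(t)=\mathbb E\,f_u(t\xi).$$

**Lemma 4.** For every design and every $n\ge B^{24}$, there is a connected simple graph on $n$ nodes, containing the seed and the probes, such that for every probe $u$ and every $t\ge1$,
$$B^{34}\,\mathbf h_{B^5t}[u]=f_u(t)+O(t/B),\qquad B^{34}\,\mathbf q_{B^5t}[u]=\bar f_u(t)+O(t/B).$$

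### 5.2 The Case with Two Nodes

For HKPR, each gadget is a cube of dimension $\Theta(L)$. Half of its coordinates switch the gadget on at its own time scale. The other half make the difference between the two probes oscillate $\Omega(\sqrt{L\ell})$ times. We stack $\Theta(L)$ gadgets at geometrically increasing scales. For PPR, we use $\Theta(L\ell)$ zero-dimensional gadgets, attached to the two probes in turn.

**Theorem 3.** There is a constant $L_0$ such that the following holds whenever $L\ge L_0$ and $n\ge\gamma^{-2/3}$. Some connected simple $n$-node graph has an HKPR pair chain of length $\Omega(L^{3/2}\sqrt\ell)$, and some such graph has a PPR pair chain of length $\Omega(L\ell)$.

For large $n$, this covers $\epsilon=1/2$ and $\delta=1/n$, one of the settings used in the experiments of [16].

### 5.3 The Case with Many Nodes

Giving each gadget its own probes yields the remaining entries of Table 1.

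**Theorem 4.** Assume the hypotheses of Theorem 3, and let $\delta\le\epsilon^{600}$. Each of the following occurs in some connected simple $n$-node graph: an HKPR top chain of length $\Omega(L^{3/2}/\sqrt\epsilon)$; a PPR top chain of length $\Omega(L/\sqrt\epsilon)$; and, for either diffusion, a chain of length $\Omega(L^2/\epsilon)$.

## 6 Related Work

**HKPR for local clustering.** Chung [4] introduced HKPR. ClusterHKPR [5], HK-Relax [10], TEA and TEA+ [16], and the later Chebyshev-based push method [17] compute it for a given $t$. Marcotte et al. [11] share computation between several values of $t$. These works bound running time and approximation error. We take the error criterion from [16] and study how the ranking depends on $t$.

**Dependence on the damping factor.** Boldi, Santini and Vigna [2] analyze PageRank as a function of the damping factor, and Son et al. [14] measure rank reversals on a web graph. The closest question to ours is that of Bressan and Peserico [3]. They construct directed graphs whose top $k$ nodes take all $k!$ orders within an arbitrarily short interval of damping factors. Their result concerns exact order. Our bounds show that undirectedness and a fixed accuracy together limit the number of reversals independently of the graph.

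**Heat kernel inequalities.** Lemmas 2 and 3 are tools here. We prove them in full but claim no priority for them. The proof of Lemma 2 uses the exponential weights of Davies [7], in the time-dependent form of the integral maximum principle [9]. Its weight is built from a forward and a backward heat flow, as in the Schrödinger problem (see [6]). Davies [8] bounds time derivatives of heat kernels through analyticity. Sağlam [13] proves a near log-convexity inequality in discrete time and conjectures a continuous-time version; the bound on $H''$ in Lemma 3 is of that kind.

**Approximation theory.** Counting zeros by Jensen's formula is classical. The geometrically spaced scales in our PPR construction follow an idea from rational approximation and sinc methods [12, 15].

## 7 Conclusions

As the heat constant varies, two nodes of an undirected graph undergo $O(L^{3/2}\sqrt\ell)$ reversals under $(d,\epsilon,\delta)$-approximation, and this is optimal. The corresponding number for PPR is $\Theta(L\ell)$.

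The upper bounds apply to every range of $t$. The lower bounds are asymptotic: their constants are not optimized, and they use degrees and heat constants polynomial in $1/\gamma$. We leave open the exact order for graphs of bounded degree and for small bounded ranges of $t$.

## A Proofs

We use the following consequence of Jensen's formula. Suppose $F$ is analytic near the closed disc of radius $r$ about $z_0$, and $F(z_0)\ne0$. Then the number $Z$ of zeros within distance $r/2$ of $z_0$ satisfies
$$Z\ln2\le\frac1{2\pi}\int_0^{2\pi}\ln|F(z_0+re^{\mathrm i\varphi})|\,d\varphi-\ln|F(z_0)|.\tag{4}$$

### A.1 Proof of Lemma 1

Suppose $u$ leads $v$ in $\mathbf z\in\{\mathbf h_t,\mathbf q_t\}$. By (1) and $e^{-t\lambda}\le(1+t\lambda)^{-1}$,
$$\sum_{\{w,w'\}\in E}(\mathbf z[w]-\mathbf z[w'])^2\le\max_{\lambda\ge0}\frac{\lambda}{(1+t\lambda)^2}\le\frac1t.$$
Follow a simple path from $u$ to $v$ up to the first node whose score is at most $\mathbf z[u]-\gamma$. By (2), this node exists and all earlier nodes have score above $\gamma$. The scores sum to at most 1, so this part of the path has at most $1/\gamma$ edges. By Cauchy–Schwarz, these edges contribute at least $\gamma^3$ to the sum above. Hence $t\le\gamma^{-3}$.

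If $u\ne s$, then $\mathbf z[u]$ is at most the probability that the walk takes a step. This probability is at most the expected length $t$, so $t\ge\gamma$. One of $u_1,v_1$ differs from $s$, and it leads at $t_0$ or $t_1$. Thus $t_1\ge\gamma$. $\square$

### A.2 Proof of Lemma 2

Let $c=\cos\theta$. Choose strictly positive vectors $\bar{\mathbf x}\ge\mathbf x$ and $\bar{\mathbf y}\ge|\mathbf y|$, and put $m=\bar{\mathbf y}^\top e^{-t\mathcal L}\bar{\mathbf x}$. For $0\le\tau\le t$, define
$$f=e^{-\tau\mathcal L}\bar{\mathbf x},\qquad b=e^{-(t-\tau)\mathcal L}\bar{\mathbf y},\qquad \psi_j=\frac c2\ln\frac{b_j}{f_j},\qquad W_j=e^{\psi_j}\big(e^{-\tau e^{\mathrm i\theta}\mathcal L}\mathbf x\big)_j.$$
The vectors $f$ and $b$ are strictly positive. Differentiating gives
$$\frac12\frac{d}{d\tau}\|W\|^2=\sum_{j,k}\mathcal L_{jk}\left[\frac c2\Big(\frac{b_k}{b_j}+\frac{f_k}{f_j}\Big)|W_j|^2-\operatorname{Re}\big(e^{\mathrm i\theta+\psi_j-\psi_k}\overline{W_j}W_k\big)\right].$$

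The terms with $j=k$ vanish. For $j\ne k$, write $b_k/b_j=re^{\nu}$ and $f_k/f_j=re^{-\nu}$ with $r>0$. Then $\psi_k-\psi_j=c\nu$, and the brackets for $(j,k)$ and $(k,j)$ add up to
$$c\cosh\nu\,\big(r|W_j|^2+r^{-1}|W_k|^2\big)-2\operatorname{Re}\big(\cosh(c\nu-\mathrm i\theta)\,\overline{W_j}W_k\big).$$
The first term is at least $2c\cosh\nu\,|W_jW_k|$. Since $\sinh$ is convex on $[0,\infty)$ and $0<c\le1$,
$$|\cosh(c\nu-\mathrm i\theta)|^2=\sinh^2(c\nu)+c^2\le c^2\sinh^2\nu+c^2=c^2\cosh^2\nu.$$
So the two brackets have a nonnegative sum. As $\mathcal L_{jk}=\mathcal L_{kj}\le0$, the norm $\|W\|$ is nonincreasing.

By Hölder's inequality,
$$\|W(0)\|^2\le\sum_j\bar x_j^{\,2-c}\,b_j(0)^c\le\|\bar{\mathbf x}\|^{2-2c}m^c,$$
$$\sum_j\bar y_j^{\,2}e^{-2\psi_j(t)}=\sum_j\bar y_j^{\,2-c}f_j(t)^c\le\|\bar{\mathbf y}\|^{2-2c}m^c.$$
Cauchy–Schwarz now gives $|\mathbf y^\top e^{-te^{\mathrm i\theta}\mathcal L}\mathbf x|\le(\|\bar{\mathbf x}\|\|\bar{\mathbf y}\|)^{1-c}m^c$. Let $\bar{\mathbf x}\to\mathbf x$ and $\bar{\mathbf y}\to|\mathbf y|$. $\square$

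### A.3 Proof of Lemma 3

The function $H$ is finite because $G$ is connected, and $H\le0$ because $e^{-t\mathcal L}$ is a contraction. It extends analytically to a neighborhood of each real point. There, Lemma 2 gives $\operatorname{Re}H(\sigma+\mathrm i\theta)\le H(\sigma)\cos\theta$. Comparing the terms of order $\theta^2$ yields $H''\ge H$.

Consequently, for every real $x$,
$$H(\sigma+x)-H(\sigma)\cosh x-H'(\sigma)\sinh x=\int_0^x\sinh(x-y)\,(H''-H)(\sigma+y)\,dy\ge0.$$
Since $H\le0$, we obtain $H(\sigma)\cosh x+H'(\sigma)\sinh x\le0$. Letting $x\to\pm\infty$ gives $|H'|\le|H|$. Thus $|H(\sigma)|\le e^{|\sigma-\sigma_0|}L$, and all three bounds follow. $\square$

### A.4 Proof of Lemma 4

**Construction.** Put $M=B^{17}$, $d_i=\lceil B^5T_i\rceil$ and $n_i=d_i+1-k-a$. Gadget $i$ is the Cartesian product of a clique on $n_i$ nodes and the $k$-cube. Its nodes are the pairs $(c,x)$ with $1\le c\le n_i$ and $x\in\{0,1\}^k$. There are at most $B^8$ gadget nodes in total.

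Call $s$ and the probes *terminals*. All remaining nodes, at least $B^{23}$ of them, form a clique called the *sink*.

Join $(c,x)$ to $s$ if $x=0$, and to probe $u$ if $c\le n_iw_{i,u}(x)$. Then add edges to the sink until each gadget node has exactly $a$ neighbors outside its gadget and each terminal has degree $M$. This takes at most $B^9+(B+1)M\le B^{23}$ edges, and we give them distinct endpoints in the sink. The graph is simple and connected, and every node of gadget $i$ has degree $d_i$.

**The main term.** HKPR is the distribution of a continuous-time walk that jumps at rate 1. Hence $M^2\mathbf h_{B^5t}[u]$ is $M$ times the probability that this walk is at $u$ at time $B^5t$. Call such a trajectory *direct* if it jumps from $s$ into a gadget, first leaves that gadget by jumping to $u$, and makes no further jump.

The first jump enters gadget $i$ with probability $n_i/M$, at $x=0$ and with $c$ uniform. The walk leaves the gadget at the constant rate $a/d_i$. Given that it has stayed for time $r$, the coordinate $x$ is distributed as $X(r/d_i)$, and $c$ is uniform and independent of $x$. Define
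$$\tilde f(r)=\sum_ie^{-ar/d_i}\,\mathbb E\,\frac{\lfloor n_iw_{i,u}(X(r/d_i))\rfloor}{d_i}\quad(r\ge0),\qquad\tilde f(r)=0\quad(r<0).$$
The waits at $s$ and $u$ each convolve this function with $e^{-y}$. So direct trajectories contribute exactly $\mathbb E\tilde f(B^5t-Y)$ to $M^2\mathbf h_{B^5t}[u]$, where $Y$ has density $ye^{-y}$ and mean 2.

**The errors.** Any other trajectory that ends at $u$ either leaves the sink, or enters a gadget on each of its first two departures from terminals. The sink is left at rate at most $B^{-23}$. These trajectories therefore contribute at most
$$M\cdot B^5t\cdot B^{-23}+M(B^8/M)^2=(1+t)/B.$$

Next, $|\lfloor n_iw\rfloor/d_i-w|\le(k+a)/d_i\le2B^{-4}$ for $w\in[0,1]$. The function $\tau\mapsto e^{-a\tau}\mathbb E\,w_{i,u}(X(\tau))$ takes values in $[0,1]$ and has Lipschitz constant at most $a+k\le2B$. Also,
$$\left|\frac{B^5t-Y}{d_i}-\frac t{T_i}\right|\le\frac{Y+t}{B^5}.$$
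Summing over at most $B$ gadgets gives, for every $t>0$,
$$\big|M^2\mathbf h_{B^5t}[u]-f_u(t)\big|\le O\big((1+t)/B\big)+B\Pr[Y>B^5t].$$
For $t\ge1$, Markov's inequality bounds the last term by $2B^{-4}$. This proves the HKPR claim. For PPR, replace $t$ by $t\xi$, take expectations, and use $\Pr[\xi<Y/(B^5t)]\le2/(B^5t)$. $\square$

### A.5 Proof of Theorem 1

Put $\sigma_j=\ln t_j$. By Lemma 1, the points $\sigma_1,\dots,\sigma_N$ lie in $O(L)$ unit intervals. It suffices to bound the number of points in one unit interval. We shift the coordinate $\sigma$ so that this interval is $[0,1]$, and assume that it contains a point of the chain.

**Pair chains.** Let $U=\{u,v\}$ and $\mathbf y_\pm=\frac12\mathbf D^{-1/2}(\mathbf e_u\pm\mathbf e_v)$. Let $H$ be the function of Lemma 3 for $\mathbf y_+$. Let $F$ be the entire function $\zeta\mapsto\mathbf y_-^\top e^{-e^\zeta\mathcal L}\mathbf x$. Both are read in the shifted coordinate.

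By (2), at each point $\sigma$ of the chain,
$$H(\sigma)\ge-L,\qquad \ln|F(\sigma)|\ge H(\sigma)-\ell.$$
By Lemma 3, $C(\sigma)=H(\sigma)+\Lambda\sigma^2/2$ is convex on $[-2,3]$, and $|C'|\le4\Lambda$ there.

Let $r=\sqrt{\ell/L}\le1$, and let $\sigma\in[0,1]$ be a point of the chain. Lemma 2 gives
$$\ln|F(\sigma+re^{\mathrm i\varphi})|\le H(\sigma+r\cos\varphi)\cos(r\sin\varphi)\le H(\sigma+r\cos\varphi)+\Lambda r^2/2.$$
Since $H''\le C''$ and $C''\ge0$, for $|x|\le r$ we have
$$H(\sigma+x)\le H(\sigma)+xH'(\sigma)+r\int_{\sigma-r}^{\sigma+r}C''.$$
The linear term averages to zero over the circle. By (4), the number $Z(\sigma)$ of zeros of $F$ within distance $r/2$ of $\sigma$ satisfies
$$Z(\sigma)\ln2\le\ell+\Lambda r^2/2+r\int_{\sigma-r}^{\sigma+r}C''.$$

Divide $[0,1]$ into $\lceil2/r\rceil$ equal cells, whose common length lies in $[r/3,r/2]$. Choose one point $\sigma$ of the chain in each cell that contains any. The signs of $F$ alternate along the chain, so that cell contains at most $1+Z(\sigma)$ points of the chain.

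The chosen intervals $[\sigma-r,\sigma+r]$ cover each real number $O(1)$ times, and $\int_{-2}^3C''\le8\Lambda$. The number of points in $[0,1]$ is therefore
$$O\Big(\frac{1+\ell+\Lambda r^2}{r}+r\Lambda\Big)=O(\sqrt{L\ell}).$$
This proves both claims about pair chains.

**Other chains.** For a node $w$, let $H_w$ be the function of Lemma 3 for $\mathbf D^{-1/2}\mathbf e_w$, which is the logarithm of its score. Put $C_w=H_w+\Lambda\sigma^2/2$. If $w$ leads some node at a point of $[0,1]$, then $C_w$ is convex on $[0,1]$ and $|C_w'|\le4\Lambda$ there.

Suppose $\sigma_{j-1},\sigma_j\in[0,1]$. By (2) and convexity,
$$\begin{aligned}4\epsilon&\le\big[C_{u_j}(\sigma_j)-C_{u_j}(\sigma_{j-1})\big]-\big[C_{v_j}(\sigma_j)-C_{v_j}(\sigma_{j-1})\big]\\&\le\big(C'_{u_j}(\sigma_j)-C'_{v_j}(\sigma_{j-1})\big)(\sigma_j-\sigma_{j-1}).\end{aligned}$$
Hence $\sigma_j-\sigma_{j-1}\ge\epsilon/(2\Lambda)$, so $[0,1]$ contains $O(L/\epsilon)$ points of any chain.

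In a top chain $v_{j+1}=u_j$, so the first factors telescope and sum to at most $8\Lambda$. The second factors sum to at most 1. By Cauchy–Schwarz, there are at most $\sqrt{2\Lambda/\epsilon}$ steps within $[0,1]$. $\square$

### A.6 Proof of Theorem 2

Discard $t_0$ and use the variable $\beta=1/t$. By Lemma 1, all points of the chain lie in $[\gamma^3,\gamma^{-1}]$. Define
$$S_w(z)=\int_0^\infty e^{-z\tau}\mathbf h_\tau[w]\,d\tau\qquad(\operatorname{Re}z>0).$$
Then $\mathbf q_{1/\beta}[w]=\beta S_w(\beta)$ and $|S_w(z)|\le S_w(\operatorname{Re}z)$. On the positive axis, $S_w$ is decreasing, log-convex, and at most $1/\beta$. If $w$ leads a node at $\beta$, then $S_w(\beta)\ge2\gamma/\beta$.

Put $\kappa_w=-(\ln S_w)'\ge0$. Log-convexity gives
$$\frac\beta2\,\kappa_w(\beta)\le\ln\frac{S_w(\beta/2)}{S_w(\beta)}.\tag{5}$$
Suppose $u$ leads $v$ at $\beta$, and $v$ leads $u$ at $\beta'>\beta$. As in A.5, (2) and convexity give
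$$4\epsilon\le\big(\kappa_u(\beta)-\kappa_v(\beta')\big)(\beta'-\beta).\tag{6}$$

**Arbitrary chains.** By (5), $\kappa_u(\beta)\le2L/\beta$. So (6) gives $\beta'/\beta\ge1+2\epsilon/L$, and the chain has length $O(L^2/\epsilon)$.

**Top chains.** Let $S^*=\max_{w\in U}S_w$. At each point of the chain, this maximum is attained by the leader. Cover $[\gamma^3,\gamma^{-1}]$ by $O(L)$ cells $[(5/4)^i,(5/4)^{i+1})$. In each occupied cell, let $\beta_i$ be the smallest point of the chain, and put
$$\Gamma_i=\ln\frac{S^*(\beta_i/2)}{S^*(\beta_i)}.$$
The intervals $[\beta_i/2,\beta_i]$ cover each number $O(1)$ times. The decreasing function $S^*$ lies between $\gamma^2$ and $2\gamma^{-3}$ on all of them. Hence $\sum_i\Gamma_i=O(L)$.

Within cell $i$, the first factors in (6) telescope. By (5), their sum is at most $2\Gamma_i/\beta_i$. The second factors sum to at most $\beta_i/4$. By Cauchy–Schwarz, the cell contains at most $1+\sqrt{\Gamma_i/\epsilon}$ points. Summing over the $O(L)$ cells and applying Cauchy–Schwarz again gives $O(L/\sqrt\epsilon)$.

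**Pair chains.** Keep the same cells, and let $F=S_u-S_v$. By (2), $|F(\beta_i)|\ge\epsilon S^*(\beta_i)$. On the disc of radius $\beta_i/2$ about $\beta_i$, we have $|F|\le2S^*(\beta_i/2)$. By (4), $F$ has $O(\ell+\Gamma_i)$ zeros within distance $\beta_i/4$ of $\beta_i$. This smaller disc contains the cell, so the cell contains $O(\ell+\Gamma_i)$ points. The total is $O(L\ell)$. $\square$

### A.7 Proof of Theorem 3

**Parameters.** Put
$$K=\lfloor L/500\rfloor,\qquad B=10^{5K},\qquad\mu=\tfrac14\min\{\ell,K\}.$$
We take $L_0$, and hence $K$, sufficiently large. Then $B^{36}\le1/\gamma$, so Lemma 4 applies to every $n\ge\gamma^{-2/3}$. Also $\mu=\Theta(\ell)$. Since $\epsilon\le2^{-3/4}\epsilon^{1/4}\le0.6e^{-\mu}$,
$$e^{-\mu}-\epsilon\ge0.4e^{-K/4}.\tag{7}$$

Say that probe $u$ *beats* probe $v$ at time $t\in[1,500^K]$ if
$$f_u(t)-f_v(t)-\epsilon\big(f_u(t)+f_v(t)\big)\ge100^{-K},$$
with $\bar f$ in place of $f$ for PPR. At such a time, the error in Lemma 4 is $O(200^{-K})$. The left side of (3) at time $B^5t$ is then at least $\frac12100^{-K}B^{-34}>2\gamma$. So $u$ leads $v$ in the graph, and it suffices to construct designs.

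**HKPR.** Take $k=2K$, $a=K$, and $T_i=400^i$ for $1\le i\le K$. Let $\omega=2\sqrt{\mu/K}\le1$. Every gadget has the weights
$$x_1x_2\cdots x_K\cdot\frac{1\pm\cos\big(\omega(x_{K+1}+\dots+x_{2K})\big)}2,$$
with the plus sign for $u$ and the minus sign for $v$. Put
$$g(\tau)=e^{-\tau}p(\tau),\qquad z(\tau)=1-p(\tau)+p(\tau)e^{\mathrm i\omega}.$$
By independence of the coordinates,
$$f_u+f_v=\sum_ig(t/T_i)^K,\qquad f_u-f_v=\sum_ig(t/T_i)^K\operatorname{Re}\big(z(t/T_i)^K\big).$$

Fix $i$, and let $t=\tau T_i$ with $\tau\in[1,2]$. Then $g(\tau)\ge1/20$. Since $g(y)\le\min\{y,1/y\}$ for all $y>0$,
$$g(400^{\pm j}\tau)\le2\cdot400^{-j}\le10^{-j}g(\tau)\qquad(j\ge1).$$
So the other gadgets contribute at most $3\cdot10^{-K}g(\tau)^K$ in absolute value to either sum.

Next,
$$1\ge|z|^2=1-2p(1-p)(1-\cos\omega)\ge1-\omega^2/4\ge e^{-\omega^2/2},$$
which gives $|z|^K\ge e^{-\mu}$. Moreover, $d(\arg z)/dp=\sin\omega/|z|^2\ge\omega/2$, and $p(2)-p(1)>1/20$. Thus $K\arg z$ increases by at least $K\omega/40$ as $\tau$ runs over $[1,2]$. It passes through at least $\lfloor K\omega/(40\pi)\rfloor$ consecutive multiples of $\pi$.

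At these times $z^K$ is real, and its sign alternates. With the corresponding sign, (7) gives
$$\pm(f_u-f_v)-\epsilon(f_u+f_v)\ge20^{-K}\big(0.4e^{-K/4}-6\cdot10^{-K}\big)\ge100^{-K}.$$
We concatenate the $K$ windows $[T_i,2T_i]$, dropping at most one time from each to preserve alternation. The resulting pair chain has length $\Omega(K^2\omega)=\Omega(L^{3/2}\sqrt\ell)$.

**PPR.** Take $k=0$, $a=3$ and $\Delta=\pi^2/\mu$. Use the scales $T_i=e^{i\Delta}$ for integers $i$ with $0\le i\Delta\le3K$. There are $O(K^2)$ gadgets. Gadget $i$ has weight $T_i^{-1/2}$ for $u$ if $i$ is even, and for $v$ if $i$ is odd. Its other weight is zero.

At $t=T_j/3$, gadget $i$ contributes to the PPR profile of its probe the amount
$$\frac{\sqrt{T_i}}{T_i+3t}=\frac1{2\sqrt{T_j}}\operatorname{sech}\frac{(i-j)\Delta}2.\tag{8}$$
Since $\int_{\mathbb R}\operatorname{sech}(x/2)e^{-\mathrm iyx}dx=2\pi\operatorname{sech}(\pi y)$, Poisson summation gives
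$$\sum_{i\in\mathbb Z}\operatorname{sech}\frac{i\Delta}2=\frac{2\mu}\pi\Sigma_0,\qquad\sum_{i\in\mathbb Z}(-1)^i\operatorname{sech}\frac{i\Delta}2=\frac{2\mu}\pi\Sigma_1.$$
Here $\Sigma_0$ and $\Sigma_1$ are the sums of $\operatorname{sech}(m\mu)$ over the even and the odd integers $m$, respectively. By monotonicity, $\Sigma_0\le1+\Sigma_1$. Also $\Sigma_1\ge2e^{-\mu}$ and $2\mu/\pi\ge1/10$. Therefore, by (7),
$$\frac{2\mu}\pi(\Sigma_1-\epsilon\Sigma_0)\ge\frac{e^{-\mu}-\epsilon}{10}\ge0.04e^{-K/4}.$$

Now let $K\le j\Delta\le2K$. Every integer $i$ that does not index a gadget has $|i-j|\Delta>K$. Since $\Delta\ge4\pi^2/K$, these missing terms change each sum by $O(Ke^{-K/2})$. Thus at $t=T_j/3$,
$$(-1)^j(\bar f_u-\bar f_v)-\epsilon(\bar f_u+\bar f_v)\ge\tfrac12e^{-K}\cdot0.02e^{-K/4}\ge100^{-K}.$$
There are $\Omega(K/\Delta)=\Omega(L\ell)$ consecutive such values of $j$. $\square$

### A.8 Proof of Theorem 4

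We keep $K$, $B$, $g$ and the notion of beating from A.7. The assumption $\delta\le\epsilon^{600}$ gives $\epsilon\ge e^{-K}$. From $e^{4\epsilon}\ge1+4\epsilon+8\epsilon^2$ and $\epsilon\le1/2$, we get
$$1-\epsilon-(1+\epsilon)e^{-4\epsilon}\ge0.4\epsilon.$$
So $u$ beats $v$ at any time in $[1,500^K]$ at which its profile is at least $30^{-K}$ and at least $e^{4\epsilon}$ times that of $v$.

Each design below uses the scales $T_i=e^{i\Delta}$ with $K\le i\Delta\le2K$. It has $\Theta(K/\Delta)=O(K^2e^K)$ gadgets and probes, which is fewer than $B$. It produces a chain of length $\Omega(K/\Delta)$.

**Top chains for HKPR.** Take $k=a=K$. Gadget $i$ has its own probe $u_i$, with weight $x_1\cdots x_K$. Then $f_{u_i}(t)=g(t/T_i)^K$.

The function $g(\tau)=(e^{-\tau}-e^{-3\tau})/2$ is unimodal. It has a nondegenerate maximum at $\tau^*=\frac12\ln3$, where $g(\tau^*)>1/6$. So there is an absolute constant $c>0$ such that
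$$g(\tau^*e^x)\le g(\tau^*)\,e^{-c\min\{x^2,1\}}\qquad(x\in\mathbb R).$$
Put $\Delta=2\sqrt{\epsilon/(cK)}\le1$. At time $\tau^*T_j$, probe $u_j$ beats every other probe. The chain has length $\Omega(K^{3/2}/\sqrt\epsilon)$.

**Top chains for PPR.** Take $k=0$ and $a=3$. Gadget $i$ has its own probe $u_i$, with weight $T_i^{-1/2}$. Choose $\Delta>0$ with $\cosh(\Delta/2)=e^{4\epsilon}$, so that $\Delta=\Theta(\sqrt\epsilon)$. By (8), $u_j$ beats every other probe at time $T_j/3$. The chain has length $\Omega(K/\sqrt\epsilon)$.

**Arbitrary chains.** Take $k=a=K$ and $\Delta=56\epsilon/K$. Gadget $i$ has two probes of its own. Probe $u_i$ has weight $x_1\cdots x_K$, and probe $v_i$ has a constant weight $\lambda$. At $t=\tau T_i$, the ratio of their profiles is $R(\tau)/\lambda$, where
$$R(\tau)=p(\tau)^K\ \text{ for HKPR},\qquad R(\tau)=\prod_{j=1}^K\frac{j}{1/\tau+K+2j}\ \text{ for PPR}.$$
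The second formula follows from the beta integral $\int_0^\infty e^{-br}p(r)^K\,dr=K!/\prod_{j=0}^K(b+2j)$.

Let $\tau_0=1/4$ for HKPR and $\tau_0=1/K$ for PPR, and set $\lambda=R(\tau_0)$. In both cases $11^{-K}\le\lambda\le1$.

For $\tau\le2\tau_0$, the profile of $v_i$ is $\lambda e^{-K\tau}$ or $\lambda/(1+K\tau)$, and is at least $30^{-K}$. In the same range, $d\ln R/d\ln\tau$ equals $2K\tau/(e^{2\tau}-1)$ for HKPR and is at least $K/(1+3K\tau)$ for PPR. Both quantities are at least $K/7$.

Put $t_i=\tau_0e^{(i+1/2)\Delta}$. The ratio for gadget $i$ is at most $e^{-4\epsilon}$ at $t_{i-1}$ and at least $e^{4\epsilon}$ at $t_i$. So $v_i$ beats $u_i$ at $t_{i-1}$, and $u_i$ beats $v_i$ at $t_i$. The chain has length $\Omega(K^2/\epsilon)$. $\square$
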